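\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Nb}{\mathbf N}
\newcommand{\jb}{\mathbf j}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A Short Proof of the Consistency of a Generalized Cepstral Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Zorzi proved that a rescaled periodogram-based estimator of the
generalized cepstral coefficients is mean-square consistent when the spectral
components are independent and circular Gaussian. We give a proof of a few
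lines which needs no regularity of the spectral density: the hypothesis forces
the process to be white, and the mean-square error can then be computed
exactly. Periodic models that change with the sample size are covered by two
elementary inequalities. We also show that independence can be dropped
altogether, both for processes and for random fields.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $y_t$ be a zero-mean stationary complex process with power spectral
density $\Phi$. This means that $\Phi$ is a nonnegative integrable function on
$\Tbb:=[0,2\pi)$ and that
\begin{equation}\label{cov}
c_k:=\E[y_{t+k}y_t^*]=\int_\Tbb e^{ik\theta}\Phi(\theta)\,\dd\mu(\theta),
\quad k\in\Zbb,
\end{equation}
where $\dd\mu=\dd\theta/2\pi$. For $\alpha\in(0,1)$, the Fourier coefficients
of $(\Phi^\alpha-1)/\alpha$ are called \emph{generalized cepstral coefficients}
\cite{Tokuda}. They are used in speech analysis and in rational covariance
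extension, where they must be estimated from samples $y_0,\dots,y_{N-1}$.

The obvious estimator puts the periodogram in the place of $\Phi$. Zhu and
Zorzi \cite[Theorem~1]{ZZ} showed that it becomes consistent after a
correction by the factor $1/\Gamma(\alpha+1)$, provided that the spectral
components are independent circular Gaussian variables, a hypothesis taken
from \cite{ER99}. Their proof goes through three limits. The first is the
asymptotic unbiasedness of the periodogram, quoted under a decay condition on
the $c_k$. The other two are limits of Riemann sums, for $\Phi^\alpha$ and for
$\Phi^{2\alpha}$, in which the expected periodogram stands in for $\Phi$.
These steps require some regularity of $\Phi$ \cite[Remarks~2 and~3]{ZZ}.

Corrections of this kind are also known in time series analysis. Nonlinear
functionals of the periodogram were studied by Taniguchi \cite{Taniguchi} for
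Gaussian processes. Janas and von Sachs \cite{JvS} and Fa\"y \cite{Fay}
treated non-Gaussian processes by Edgeworth expansions, under conditions on
the decay of the dependence. Powers of the periodogram are the subject of
\cite{PL}.

The proof given here uses none of the three limits. It rests on the
observation that a process with a spectral density is white if its spectral
components are uncorrelated for arbitrarily large $N$. The ingredients of this
observation are classical. Matrices diagonalized by the discrete Fourier
transform (DFT) are circulant \cite{Gray}, white noise is the first example in
\cite{ZZ}, and it is remarked in \cite[Sec.~2]{Fay} that periodogram ordinates
are independent only for Gaussian white noise. Our contribution is to notice
that this reduces the whole theorem to the variance of an i.i.d.\ sum.

The same observation shows that independence is a very restrictive
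hypothesis. We therefore add a separate elementary argument which removes it.
For correlated components, \cite[Proposition~1]{ZZ} relies on a hypergeometric
moment formula from \cite{ER05}, and it assumes bounded variances and a growth
condition on the correlations. We need neither the formula nor these
assumptions.

Sections~\ref{sec:DFT} and~\ref{sec:prob} fix the notation and state the
problem. The short proof is in Section~\ref{sec:indep}, and it does not depend
on anything that follows it. Section~\ref{sec:corr} removes independence,
Section~\ref{sec:multi} treats random fields, and Section~\ref{sec:concl}
concludes.

\section{The DFT and Some Standard Facts}\label{sec:DFT}

Put $\theta_\ell:=2\pi\ell/N$. Sums over $\ell,n,s,t$ run from $0$ to $N-1$.
The normalized \emph{spectral components} and the inversion formula are
\begin{equation}\label{DFT}
\bar Y_\ell:=\frac1{\sqrt N}\sum_t y_te^{-it\theta_\ell},\qquad
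y_t=\frac1{\sqrt N}\sum_\ell\bar Y_\ell e^{it\theta_\ell}.
\end{equation}
This transform is unitary. The periodogram is
$\hat\Phi_\ell:=|\bar Y_\ell|^2$, and we write
$\lambda_\ell:=\E\,\hat\Phi_\ell$.

We use three textbook facts about $L^1(\Tbb,\mu)$, whose norm is denoted by
$\|\cdot\|_1$, see \cite[Ch.~I]{Katz}. The Fourier coefficients of an
integrable function tend to zero (the Riemann--Lebesgue lemma). They determine
the function almost everywhere. Finally, trigonometric polynomials are dense,
a fact needed only for correlated components.

If $Z$ is zero-mean circular Gaussian with variance $\lambda$, then $|Z|^2$ is
distributed as $\lambda$ times a standard exponential variable. By the
definition of the gamma function,
\begin{equation}\label{moment}
\E|Z|^{2p}=\Gamma(p+1)\lambda^p,\qquad p>0.
\end{equation}

\section{Problem Statement}\label{sec:prob}

Fix $\alpha\in(0,1)$, and let $\delta_k$ be $1$ for $k=0$ and $0$ otherwise.
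The generalized cepstral coefficients and their estimators are
\begin{align*}
m_k&:=\frac1\alpha\Big(\int_\Tbb e^{ik\theta}\Phi^\alpha\,\dd\mu-\delta_k\Big),\\
\hat m_k&:=\frac1\alpha\Big(\frac1N\sum_\ell
e^{ik\theta_\ell}\hat\Phi_\ell^\alpha-\delta_k\Big).
\end{align*}

\begin{problem}
With $C:=1/\Gamma(\alpha+1)$, show that as $N\to\infty$,
\begin{equation}\label{goal}
C\hat m_k\xrightarrow{\text{m.s.}}m_k\ \ (k\ne0),\qquad
C\hat m_0+\frac{C-1}\alpha\xrightarrow{\text{m.s.}}m_0 .
\end{equation}
\end{problem}

In both cases the difference between the two sides equals
$(G_k-g_k)/\alpha$, where
\begin{equation*}
G_k:=\frac CN\sum_\ell e^{ik\theta_\ell}\hat\Phi_\ell^\alpha,\qquad
g_k:=\int_\Tbb e^{ik\theta}\Phi^\alpha\,\dd\mu .
\end{equation*}
Hence \eqref{goal} says that $\E|G_k-g_k|^2\to0$ for every $k\in\Zbb$.

\section{Consistency with Independent Spectral Components}\label{sec:indep}

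\begin{assumption}\label{ass}
The components $\bar Y_0,\dots,\bar Y_{N-1}$ are independent, and each is
zero-mean circular Gaussian with variance $\lambda_\ell>0$.
\end{assumption}

The assumption is made for the sample sizes $N$ along which the limit is
taken, and these may form any infinite set. By \eqref{moment}, it implies that
the variables
\begin{equation}\label{xi}
\xi_\ell:=C(\hat\Phi_\ell/\lambda_\ell)^\alpha
\end{equation}
are independent with mean $1$ and variance $v:=C^2\Gamma(2\alpha+1)-1$.

The next statement is \cite[Theorem~1]{ZZ}, with no regularity required of the
spectral density.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the convergence \eqref{goal} holds.
\end{theorem}

\begin{proof}
Since the $\bar Y_\ell$ are uncorrelated, the inversion formula gives
\begin{equation}\label{circ}
c_{t-s}=\E[y_ty_s^*]=\frac1N\sum_\ell\lambda_\ell e^{i(t-s)\theta_\ell},
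\quad 0\le s,t<N.
\end{equation}
The right-hand side is $N$-periodic in $t-s$, so $c_j=c_{j-N}$ for $0<j<N$.
Fix $j>0$ and let $N\to\infty$. The Riemann--Lebesgue lemma yields $c_j=0$,
and so $c_{-j}=c_j^*=0$. Thus the process is white: $\Phi=c_0$ almost
everywhere, and $\lambda_\ell=c_0$ for all $\ell$ by \eqref{DFT}.

For $N>|k|$ we now have
$g_k=c_0^\alpha\delta_k=\frac{c_0^\alpha}N\sum_\ell e^{ik\theta_\ell}$.
Therefore
\begin{equation*}
\E|G_k-g_k|^2
=\E\Big|\frac{c_0^\alpha}N\sum_\ell e^{ik\theta_\ell}(\xi_\ell-1)\Big|^2
=\frac{v\,c_0^{2\alpha}}N\to0.\qedhere
\end{equation*}
\end{proof}

\subsection{Models that change with the sample size}

Besides white noise, $N$-periodic Gaussian processes are given in \cite{ZZ} as
an example for Assumption~\ref{ass}. A fixed nonzero periodic process has no
spectral density, because its covariances do not tend to zero. In a limit
theorem, this example must therefore be read as a different process for each
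$N$. Relation \eqref{cov} is then lost, and one has to assume that the
variances $\lambda_\ell$ approximate the target density $\Phi$.

This reading also has a short proof. It keeps the splitting into mean and
variance used in \cite{ZZ}, but needs no regularity of $\Phi$ and no
integrability of $\Phi^{2\alpha}$. Let $\Lambda_N$ be the step function equal
to $\lambda_\ell$ on $I_\ell:=[\theta_\ell,\theta_{\ell+1})$.

\begin{proposition}\label{prop:array}
Let the process depend on $N$ and satisfy Assumption~\ref{ass}. If
$\|\Lambda_N-\Phi\|_1\to0$, then \eqref{goal} holds.
\end{proposition}

\begin{proof}
By \eqref{moment},
$\E G_k=\sum_\ell\int_{I_\ell}e^{ik\theta_\ell}\Lambda_N^\alpha\,\dd\mu$.
We have $|\Lambda_N^\alpha-\Phi^\alpha|\le|\Lambda_N-\Phi|^\alpha$, and
$|e^{ik\theta_\ell}-e^{ik\theta}|\le2\pi|k|/N$ on $I_\ell$. So Jensen's
inequality gives
\begin{equation}\label{bias}
|\E G_k-g_k|\le\|\Lambda_N-\Phi\|_1^\alpha
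+\frac{2\pi|k|}N\|\Phi\|_1^\alpha\to0.
\end{equation}
Moreover, $\lambda_\ell\le N\|\Lambda_N\|_1$ and
$\frac1N\sum_\ell\lambda_\ell^\alpha\le\|\Lambda_N\|_1^\alpha$. Hence, by
\eqref{xi},
\begin{equation}\label{varind}
\var G_k=\frac v{N^2}\sum_\ell\lambda_\ell^{2\alpha}
\le\frac{v\|\Lambda_N\|_1^{2\alpha}}{N^{1-\alpha}},
\end{equation}
which tends to zero because $\|\Lambda_N\|_1$ is bounded.
\end{proof}

\begin{remark}
The hypothesis on $\Lambda_N$ holds whenever $\Phi$ is Riemann integrable and
$\max_\ell|\lambda_\ell-\Phi(\theta_\ell)|\to0$. In particular, it covers the
periodic models obtained by sampling a positive continuous spectrum. If one
prefers to postulate the two Riemann-sum limits
\cite[Eqs.~(26) and~(33)]{ZZ}, then the first says that $\E G_k\to g_k$, and
the second makes the middle term of \eqref{varind} $O(1/N)$.
\end{remark}

\section{Consistency with Correlated Spectral Components}\label{sec:corr}

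We return to a fixed process satisfying \eqref{cov}, and we drop independence.

\begin{theorem}\label{thm:corr}
Suppose that every pair $(\bar Y_\ell,\bar Y_n)$ is jointly circular Gaussian,
as is the case when $y_t$ is a circular Gaussian process. Then \eqref{goal}
holds.
\end{theorem}

Thus \cite[Proposition~1]{ZZ} is true without \cite[Assumption~2]{ZZ}. The
density may be unbounded or discontinuous, and it may vanish on a set of
positive measure. To prove the theorem, we show in the next two subsections
that $\E G_k\to g_k$ and that $\var G_k\to0$.

\subsection{Mean of $G_k$}

The inequality in \eqref{bias} does not use independence, so it suffices to
prove the following sampled form of Fej\'er's theorem. The argument is the
usual one for summability kernels.

\begin{lemma}\label{lem:fejer}
If \eqref{cov} holds, then $\|\Lambda_N-\Phi\|_1\to0$.
\end{lemma}

\begin{proof}
Let $F_\ell(\theta):=\frac1N|\sum_te^{it(\theta-\theta_\ell)}|^2$. For
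$f\in L^1$, let $A_Nf$ be the step function equal to $\int_\Tbb F_\ell f\,\dd\mu$
on $I_\ell$. Then $\Lambda_N=A_N\Phi$ by \eqref{cov} and \eqref{DFT}.

Unitarity of the DFT, applied to the vector $(e^{it\theta})_t$, gives
$\frac1N\sum_\ell F_\ell=1$. Hence $\|A_Nf\|_1\le\|f\|_1$. For $N>|j|$, the
operator $A_N$ sends $e^{ij\theta}$ to the step function with values
$(1-|j|/N)e^{ij\theta_\ell}$. Hence $A_NP\to P$ uniformly for every
trigonometric polynomial $P$. It follows that
\begin{equation*}
\limsup_{N\to\infty}\|A_N\Phi-\Phi\|_1\le2\|\Phi-P\|_1,
\end{equation*}
and the right-hand side can be made arbitrarily small.
\end{proof}

\subsection{Variance of $G_k$}

Covariances of functions of Gaussian variables are commonly bounded in terms
of the correlation by Hermite expansions, see e.g.\ \cite{Arcones}. A
one-sided bound is enough here, and it follows from the parallelogram law.

\begin{lemma}\label{lem:cov}
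If $U,V$ are zero-mean jointly circular Gaussian and $r:=\E[VU^*]$, then
\begin{equation*}
\cov(|U|^{2\alpha},|V|^{2\alpha})\le\Gamma(2\alpha+1)\,|r|^{2\alpha}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\lambda:=\E|U|^2>0$. Write $V=aU+W$ with $a:=r/\lambda$.
Then $W$ is circular Gaussian, it is independent of $U$, and
$\E|W|^2\le\E|V|^2$. Since $x^\alpha$ is concave and subadditive,
\begin{align*}
\tfrac12\big(|aU+W|^{2\alpha}+|aU-W|^{2\alpha}\big)
&\le(|aU|^2+|W|^2)^\alpha\\
&\le|aU|^{2\alpha}+|W|^{2\alpha}.
\end{align*}
Multiply by $|U|^{2\alpha}$ and take expectations. As $(U,W)$ and $(U,-W)$
have the same law, we obtain
\begin{equation*}
\E[|U|^{2\alpha}|V|^{2\alpha}]
\le|a|^{2\alpha}\E|U|^{4\alpha}+\E|U|^{2\alpha}\,\E|W|^{2\alpha}.
\end{equation*}
By \eqref{moment}, the first term on the right is
$\Gamma(2\alpha+1)|r|^{2\alpha}$, and $\E|W|^{2\alpha}\le\E|V|^{2\alpha}$.
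\end{proof}

Put $r_{\ell n}:=\E[\bar Y_\ell\bar Y_n^*]$,
$K_{\ell n}:=\cov(\hat\Phi_\ell^\alpha,\hat\Phi_n^\alpha)$, and
$B:=2C^2\Gamma(2\alpha+1)$. Adding $\var G_0$ makes the weights of the
$K_{\ell n}$ nonnegative, so that the one-sided bound applies:
\begin{subequations}
\begin{align}
\var G_k&\le\var G_k+\var G_0\nonumber\\
&=\frac{C^2}{N^2}\sum_{\ell,n}
\big[1+\cos(k\theta_\ell-k\theta_n)\big]K_{\ell n}\label{va}\\
&\le\frac B{N^2}\sum_{\ell,n}|r_{\ell n}|^{2\alpha}
\le B\Big(\frac1{N^2}\sum_{\ell,n}|r_{\ell n}|^2\Big)^\alpha\label{vb}\\
&=B\Big(\frac1{N^2}\sum_{s,t}|c_{t-s}|^2\Big)^\alpha\label{vc}\\
&\le B\Big(\frac1N\sum_{|j|<N}|c_j|^2\Big)^\alpha.\label{vd}
\end{align}
\end{subequations}
Here,
\begin{itemize}
\item \eqref{va} holds because the matrix $(K_{\ell n})$ is real and symmetric;
\item \eqref{vb} uses Lemma~\ref{lem:cov} and then Jensen's inequality;
\item \eqref{vc} is the invariance of the Frobenius norm under the unitary
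transform \eqref{DFT}, a standard device for Toeplitz matrices \cite{Gray};
\item \eqref{vd} holds because each lag occurs at most $N$ times.
\end{itemize}
Since $c_j\to0$ as $|j|\to\infty$, the average in \eqref{vd} tends to zero.
This completes the proof of Theorem~\ref{thm:corr}.\hfill$\square$

\section{Extension to Random Fields}\label{sec:multi}

Consider a stationary field on $\Zbb^d$ with density $\Phi\in L^1(\Tbb^d)$,
observed on a box with side lengths $\Nb=(N_1,\dots,N_d)$. In the definitions
above, indices become vectors, the frequencies become
$(2\pi\ell_1/N_1,\dots,2\pi\ell_d/N_d)$, and products such as $k\theta$ become
inner products. The normalizing factor $N$ is replaced by
$|\Nb|:=N_1\cdots N_d$, and $\mu$ is the normalized Lebesgue measure on
$\Tbb^d$. The next result contains \cite[Proposition~2]{ZZ}.

\begin{proposition}
Theorems~\ref{thm:main} and~\ref{thm:corr} and Proposition~\ref{prop:array}
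hold for random fields as $\min_pN_p\to\infty$.
\end{proposition}

\begin{proof}
The facts of Section~\ref{sec:DFT} hold on $\Tbb^d$. For
Theorem~\ref{thm:main}, fix a lag $\jb\ne\mathbf0$. After a change of sign we
may assume that $j_p>0$ for some $p$. For large boxes, \eqref{circ} gives
$c_{\jb}=c_{\jb-N_p\mathbf e_p}$, where $\mathbf e_p$ is the $p$-th unit
vector. Hence $c_{\jb}=0$, and the rest of the proof is unchanged.

For the other two results, the cells $I_\ell$ become boxes. In \eqref{bias},
$|k|/N$ becomes $\sum_p|k_p|/N_p$. In Lemma~\ref{lem:fejer}, $1-|j|/N$ becomes
$\prod_p(1-|j_p|/N_p)$. The average in \eqref{vd} becomes
$|\Nb|^{-1}\sum|c_{\jb}|^2$, with the sum taken over at most $2^d|\Nb|$
distinct lags. It tends to zero because, for each $\varepsilon>0$, only
finitely many $|c_{\jb}|$ exceed $\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The consistency theorem of Zhu and Zorzi follows from the identity
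$c_j=c_{j-N}$, the Riemann--Lebesgue lemma, and the variance of an i.i.d.\
sum. Its version for periodic models follows from two inequalities. By a
separate argument, the corrected estimator is consistent for every circular
Gaussian stationary process or field that has a spectral density. This
includes the stationary outputs of stable rational filters driven by circular
Gaussian white noise, for which the sufficient condition in \cite{ZZ} was
supported by a numerical example.

\end{document}
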